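# Converse Barrier Theorems for Robust Safety of Semilinear Inclusions in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $\dot x\in Ax+F(x)$, where $A$ generates a strongly continuous semigroup on a separable Banach space $X$, and $F$ is Hausdorff continuous with bounded images. We call it robustly safe if, under additive perturbations of some positive, continuous, state-dependent size, the closure of the reachable set misses a given closed unsafe set. We prove that this is equivalent to a strict, perturbation-free inequality for a locally Lipschitz barrier function with a weak-star continuous Gâteaux derivative. Such functions recover every robustness margin up to a factor arbitrarily close to one. For maps $F$ with compact images, we then determine when the barrier function can always be chosen continuously Fréchet differentiable. This happens exactly when $X^*$ is separable and the adjoint $A^*$ is densely defined, and hence for every generator on a separable reflexive space. Neither the semigroup nor the initial and unsafe sets need be compact, and $F$ need not be Lipschitz.

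## 1. Introduction

Let $A$ generate a strongly continuous semigroup $S$ on a real separable Banach space $X$, and consider the system
$$\Sigma:\quad \dot x\in Ax+F(x),\qquad x\in X.$$
This model includes differential inclusions on $\mathbb R^n$, as well as semilinear heat, wave and transport equations. The system is safe when no solution leads from an initial set $X_o$ to an unsafe set $X_u$. A barrier function proves this by separating the two sets with a level set that solutions cannot cross outwards [2].

For $X=\mathbb R^n$, Maghenem, Ghanbarpour and Saoud [1] call $\Sigma$ robustly safe if
$$\Sigma_\epsilon:\quad \dot x\in Ax+F(x)+\epsilon(x)\mathbb B$$
is safe for some continuous $\epsilon>0$, and uniformly robustly safe if $\epsilon$ can be constant. They give barrier conditions for both properties in which $\epsilon$ does not appear, and they leave the necessity of these conditions open.

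Converse results are available in finite dimensions. Those in [3–5] concern differential equations and constant margins. The closest one to this paper is due to Maghenem and Ghanbarpour [6], who treat continuous set-valued maps, unbounded sets and state-dependent margins. Upper semicontinuous maps are treated in [7], under a stronger perturbation. For partial differential and delay equations, barrier functionals have been used as sufficient conditions [8, 9]. Converse theorems for infinite-dimensional stability can be found in [10, 11], and [12] shows that coercive quadratic Lyapunov functions may fail to exist even for linear systems on Hilbert spaces. We know of no published converse robust-safety theorem for unbounded generators.

The proof in [6] uses mollification and compactness of sets of solutions, which are not available in the same form here. Moreover, local certificates cannot be joined by a partition of unity, because the derivative of a cutoff function along $Ax$ need not be locally bounded.

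In this paper, we settle the necessity question for $\Sigma$ when $F$ is Hausdorff continuous with bounded images and $X_u$ is closed. We require perturbed solutions to avoid some neighborhood of $X_u$, a property that every strict barrier function guarantees. There are three contributions.

First, for every such $X$ and $A$, robust safety and uniform robust safety are each equivalent to the natural form of the corresponding condition in [1], with a Gâteaux differentiable barrier function. The best constant margin is given by an exact formula (Theorem 3).

Second, for maps $F$ with compact images, the converse theorem holds with continuously Fréchet differentiable barrier functions if and only if
$$X^*\text{ is separable and }D(A^*)\text{ is norm dense in }X^*. \tag{H}$$
When (H) fails, the converse already fails for an exponentially stable linear system and a ball (Theorem 4).

Finally, the constructions rest on a smoothing theorem for locally Lipschitz functions that satisfy a differential inequality along $\Sigma$ (Theorem 2). It is an infinite-dimensional counterpart of the smoothing step in [13]. Its proof replaces partitions of unity by smooth minima, which need only one-sided bounds along $A$.

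Section 2 collects preliminaries and Section 3 defines the safety notions. Section 4 presents motivating examples. The main results are in Section 5, and the examples are resolved in Section 6. Technical lemmas are in the Appendix.

**Notations.** The norms of $X$ and $X^*$ are both written $|\cdot|$, and $\langle\cdot,\cdot\rangle$ is the duality pairing. The closed unit ball is $\mathbb B$, and $U(z,r)$ is the open ball of center $z$ and radius $r$. We write $|x|_K$ for the distance from $x$ to $K$, and $s^+:=\max\{s,0\}$. The derivative of $B$ at $x$ is $\nabla B(x)\in X^*$.

## 2. Preliminaries

### 2.1 Set-Valued Maps and Smooth Functions

The following assumption holds throughout.

**Assumption 1.** The images of $F:X\rightrightarrows X$ are nonempty and bounded. For each $x\in X$ and $\theta>0$, there is a neighborhood $N$ of $x$ such that $F(y)\subset F(y')+\theta\mathbb B$ for all $y,y'\in N$.

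On an open subset of $X$, the class $C^1$ consists of the continuously Fréchet differentiable functions. The larger class $C^1_w$ consists of the locally Lipschitz, Gâteaux differentiable functions $B$ for which $(x,v)\mapsto\langle\nabla B(x),v\rangle$ is continuous. The two classes coincide in finite dimensions.

Several arguments apply to two settings at once.

- In the *weak setting*, $\mathcal S:=C^1_w$ and nothing further is assumed.
- In the *Fréchet setting*, $\mathcal S:=C^1$, condition (H) holds, and $F$ has compact images.

### 2.2 Tools from Nonlinear Analysis

We use three known results.

**T1** (Hájek and Johanis [14], building on Fry [15]). If $X$ is separable and its norm is $C^1$ away from the origin, there is $C_0\ge1$ such that every $L$-Lipschitz function on $X$ is a uniform limit of $C_0L$-Lipschitz functions of class $C^1$.

**T2** ([16, Chapter II]). Suppose that the dual norm is locally uniformly rotund, meaning that $2|p_n|^2+2|p|^2-|p_n+p|^2\to0$ implies $|p_n-p|\to0$. Then the norm of $X$ is $C^1$ away from the origin.

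**T3** (Ekeland [17]). Let $\Phi$ be proper, lower semicontinuous and bounded below on a closed subset of $X$. For all $\theta,\mu>0$, there is $x$ such that $\Phi(x)\le\inf\Phi+\mu$ and $\Phi(y)\ge\Phi(x)-\theta|y-x|$ for all $y$.

### 2.3 Evolution Inclusions

**Definition 1 (Solutions).** A map $\phi:[0,T]\to X$, $T\ge0$, is a *trajectory with input* $v\in L^1(0,T;X)$ if
$$\phi(t)=S(t)\phi(0)+\int_0^tS(t-s)v(s)\,ds .$$
It is a solution to $\Sigma_\epsilon$ if $v(t)\in F(\phi(t))+\epsilon(\phi(t))\mathbb B$ for almost every $t$.

We write $S_\eta(t)x$ for the trajectory from $x$ with constant input $\eta$. No existence or uniqueness theorem for $\Sigma$ will be needed.

The norm closure of $D(A^*)$ is the set of $p\in X^*$ such that $|S(t)^*p-p|\to0$ as $t\downarrow0$. It equals $X^*$ when $X$ is reflexive [18]. Thus (H) holds for every generator on a separable reflexive space.

Replacing $A$ by $A-\omega I$ and $F(x)$ by $F(x)+\omega x$ changes neither the solutions nor the sets $Ax+F(x)$. By Lemma A.1, after such a shift and a passage to an equivalent norm, we can assume that $|S(t)|\le1$ and, in the Fréchet setting, that the norm is $C^1$ away from the origin. We then say that the system is *normalized*. In that case,
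$$|S(t)x-z|\le|x-z|+t|Az|\qquad\forall x\in X,\ z\in D(A). \tag{1}$$

For a locally Lipschitz function $V$, let
$$DV(x;\eta):=\limsup_{t\downarrow0}\frac{V(S(t)x+t\eta)-V(x)}{t}.$$
This quantity is unchanged by the shift, with $\eta$ replaced by $\eta+\omega x$. If $V$ is $L$-Lipschitz near $x$, then
$$DV(x;\eta)\le DV(x;\eta')+L|\eta-\eta'|. \tag{2}$$
A trajectory with continuous input $v$ satisfies $\phi(t+h)=S(h)\phi(t)+hv(t)+o(h)$. Hence $DV(\phi(t);v(t))$ is the upper right Dini derivative of the continuous function $V\circ\phi$, and
$$DV(\phi(t);v(t))\le b\ \text{ on }[0,T)\quad\Longrightarrow\quad V(\phi(T))\le V(\phi(0))+bT. \tag{3}$$

## 3. Robust-Safety Notions and Barrier Functions

Throughout, $X_o$ and $X_u$ are nonempty and $X_u$ is closed. Let $R_\epsilon$ be the set of points reached by solutions to $\Sigma_\epsilon$ starting in $X_o$.

**Definition 2 (Robust safety).** A continuous function $\epsilon:X\to\mathbb R_{>0}$ is a *margin* if $\operatorname{cl}(R_\epsilon)\cap X_u=\emptyset$. System $\Sigma$ is *robustly safe* if it has a margin, and *uniformly robustly safe* if it has a constant margin.

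**Remark 1.** These are the notions of [1], applied to some open neighborhood of $X_u$. The neighborhood need not have uniform width. If $S$ extends to a group, as it does in finite dimensions, and $\operatorname{cl}(X_o)\cap X_u=\emptyset$, then the closure makes no difference to either notion (Lemma A.4).

In general, the closure is needed. Let $S$ be the right shift on $L^2(0,1)$ with zero inflow, and take $F\equiv\{0\}$, $X_u=\{\mathbf 1\}$ and $X_o=\{x_k:k\ge1\}$, where $x_k:=\mathbf 1+k\mathbf 1_{(1-1/k,1)}$. For constant $\epsilon$ and $0<\delta<t$, the restriction of $\phi(t)$ to $(0,\delta)$ has norm at most $\epsilon\delta$. Thus no solution reaches $\mathbf 1$. However, $S(1/k)x_k\to\mathbf 1$, so no closed invariant set separates $X_o$ from $X_u$.

**Definition 3 (Strict barrier function).** Let $B\in C^1_w(X)$ satisfy $B\le0$ on $X_o$ and $B>0$ on $X_u$, and let $K:=\{B\le0\}$. We call $B$ a *strict barrier function* if
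$$\limsup_{D(A)\ni y\to x}\ \sup_{\eta\in F(y)}\langle\nabla B(y),Ay+\eta\rangle<0\qquad\forall x\in\partial K. \tag{4}$$
Its *rate* is
$$m_B(x):=\liminf_{D(A)\ni y\to x}\ \inf_{\eta\in F(y)}\frac{\langle\nabla B(y),-Ay-\eta\rangle}{|\nabla B(y)|},\qquad x\in\partial K. \tag{5}$$
In both limits, $y=x$ is allowed when $x\in D(A)$.

The rate is lower semicontinuous. It takes values in $(0,\infty]$, by (4) and the local boundedness of $\nabla B$. For $X=\mathbb R^n$ and compact images, (4) is the condition for continuously differentiable functions in [1, Theorem 1], and $\inf_{\partial K}m_B>0$ is the one in [1, Theorem 2].

## 4. Motivation

**Example 1 (A pointwise constraint).** Consider $u_t=u_{\xi\xi}+f(u)+b(\xi)w$ on $(0,1)$ with Neumann conditions, where $f\in C^1(\mathbb R)$, $b\in H^1(0,1)$, and $w(t)\in[-1,1]$ is unknown. Take $X=H^1(0,1)$ and $X_u=\{u:\max u\ge1\}$. If a search for a barrier functional fails, one would like to know whether a richer class of smooth functionals could succeed.

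**Example 2 (Weak damping).** Let $S$ be a contraction semigroup on a separable Hilbert space that is not exponentially stable, but satisfies $S(t)x\to0$ for all $x$. Wave equations damped only in a small region provide examples [19]. Take $F\equiv\{0\}$, $X_o=\{0\}$ and $X_u=\{|x|\ge1\}$. In $\mathbb R^n$, the two robust-safety notions agree when $X\setminus X_u$ is bounded [1, Theorem 2]. This example will separate them.

**Example 3 (An infinite cascade).** On the space of convergent sequences with the supremum norm, consider
$$\dot x_0=-x_0,\qquad \dot x_k=k^2(x_{k-1}-x_k)-x_k,\quad k\ge1,$$
with $X_o=\{0\}$ and $X_u=\{|x|\ge1\}$. The system is exponentially stable and the dual space is separable. We will see that it has no strict barrier function of class $C^1$.

## 5. Main Results

We begin with sufficiency.

**Theorem 1.** *Let Assumption 1 hold and let $B$ be a strict barrier function. Every continuous $\epsilon>0$ satisfying $\epsilon<m_B$ on $\partial K$ is a margin. In particular, $\Sigma$ is robustly safe, and it is uniformly robustly safe if $\inf_{\partial K}m_B>0$.*

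*Proof.* Since $K$ is closed, it suffices to show that solutions to $\Sigma_\epsilon$ cannot leave it. Suppose that a solution $\phi$, with input $v$, starts in $K$ and ends outside $K$. Let $t_1$ be its last time in $K$, so that $x:=\phi(t_1)\in\partial K$.

Choose $\theta>0$ with $\epsilon(x)+2\theta<m_B(x)$. On a small open ball $N$ around $x$, the function $B$ is $L$-Lipschitz for some $L$, and
$$F(y')+\epsilon(y')\mathbb B\subset F(y)+(\epsilon(x)+2\theta)\mathbb B\qquad\forall y,y'\in N.$$
By (5), after shrinking $N$, we have $\langle\nabla B(y),Ay+v(t)\rangle\le0$ for all $y\in N\cap D(A)$ and almost all $t$ with $\phi(t)\in N$. Choose $t_2>t_1$ with $\phi([t_1,t_2])\subset N$.

For large $n$, let $J_n:=n(nI-A)^{-1}$. These operators are uniformly bounded and converge strongly to $I$. The maps $\phi_n:=J_n\phi$ are absolutely continuous, take values in $D(A)$, converge uniformly to $\phi$, and satisfy $\dot\phi_n=A\phi_n+J_nv$ almost everywhere. Therefore
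$$B(\phi_n(t_2))-B(\phi_n(t_1))\le L\int_{t_1}^{t_2}|J_nv-v|\,dt\longrightarrow0 .$$
This gives $\phi(t_2)\in K$, a contradiction.

An admissible $\epsilon$ always exists. Extend $\min\{m_B,1\}$ by $1$ outside $\partial K$ to a positive lower semicontinuous function $m$, and take $\epsilon(x):=\frac12\inf_y\{m(y)+|x-y|\}$. ∎

The converse results depend on the following smoothing theorem.

**Theorem 2.** *Let Assumption 1 hold, in either setting of Section 2.1. Let $\Omega\subset X$ be open, $V:\Omega\to\mathbb R$ locally Lipschitz, and $a:\Omega\to\mathbb R$ continuous, with*
$$DV(x;\eta)\le a(x)\qquad\forall x\in\Omega,\ \eta\in F(x).$$
*For each continuous $\delta:\Omega\to\mathbb R_{>0}$, there is $W\in\mathcal S(\Omega)$ such that $|W-V|<\delta$ and*
$$\langle\nabla W(x),Ax+\eta\rangle\le a(x)+\delta(x)\qquad\forall x\in\Omega\cap D(A),\ \eta\in F(x). \tag{6}$$
*If $V$ is $L$-Lipschitz with $L>0$, one can also have $|\nabla W|\le C_1L$, where $C_1$ depends only on $X$ and $A$.*

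*Proof.* We may assume that the system is normalized. Let $C\ge1$ be the constant in Lemma A.3.

*Step 1: local approximations.* Fix $x_0\in\Omega$. Let $\theta:=\delta(x_0)/7$, and let $L_0>0$ be a Lipschitz constant of $V$ near $x_0$, with $L_0=L$ in the Lipschitz case. Choose $r>0$ such that $U(x_0,5r)\subset\Omega$, $V$ is $L_0$-Lipschitz on this ball, and, for all $y,y'$ in it,
$$\delta(y)>6\theta,\qquad |a(y)-a(x_0)|\le\theta,\qquad F(y)\subset F(y')+\frac{\theta}{2CL_0}\mathbb B .$$
Pick $z\in D(A)\cap U(x_0,r)$, and $\mu\in(0,L_0]$ such that $\mu(|Az|+|\eta|)\le\theta$ for all $\eta\in F(x_0)$. On $U(z,4r)$, set
$$\tilde V(x):=V(x)+\mu(|x-z|-r)^+ ,$$
and extend $\tilde V$ to a $2L_0$-Lipschitz function on $X$. By (1) and (2),
$$D\tilde V(x;\eta)\le a(x_0)+3\theta\qquad\forall x\in U(z,4r),\ \eta\in F(x_0).$$

For any $\sigma\in(0,\theta]$, Lemma A.3 gives $u\in\mathcal S(U(z,3r))$ with $|u-\tilde V|\le\sigma$, $|\nabla u|\le2CL_0$, and $\langle\nabla u(x),Ax+\eta\rangle\le a(x_0)+4\theta$ for $\eta\in F(x_0)$. For $\eta\in F(x)$, the left-hand side is then at most $a(x_0)+5\theta\le a(x)+6\theta$. Thus $u$ satisfies (6) on its domain.

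*Step 2: gluing.* By separability, countably many of the balls $U(z_j,r_j)$ cover $\Omega$. Apply Step 1 with
$$\sigma_j:=\min\{\theta_j,\ \mu_jr_j/4,\ 1/j\},$$
and put $w_j:=u_j-2\sigma_j$ on $O_j:=U(z_j,3r_j)$. Then
$$\begin{aligned}
w_j&\ge V-3\sigma_j&&\text{on }O_j,\\
w_j&\le V-\sigma_j&&\text{on }U(z_j,r_j),\\
w_j&\ge V+\sigma_j&&\text{on }O_j\setminus U(z_j,2r_j).
\end{aligned}\tag{7}$$

We check the hypothesis of Lemma A.2 with $\gamma_j=\sigma_j$. Given $x\in U(z_i,r_i)$, choose $J\ge i$ such that $4\sigma_j\le\sigma_i$ for $j>J$. Let $I:=\{j\le J:x\in O_j\}$. Take a neighborhood $N$ of $x$ that lies in $U(z_i,r_i)\cap\bigcap_{j\in I}O_j$ and misses $U(z_j,2r_j)$ for the remaining $j\le J$. By (7), $w_j\ge w_i+\sigma_j$ on $N\cap O_j$ for every $j\notin I$.

Let $W$ be the function given by Lemma A.2. At each $x$, we have $V(x)-4\sigma_j<W(x)<V(x)$ for some $j$ with $x\in O_j$, so $|W-V|<\delta$. Since $\nabla W(x)$ is a convex combination of the $\nabla w_j(x)$, both (6) and the gradient bound follow. ∎

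We now construct a barrier function from a margin. As in [4–6], the starting point is the perturbed reachable set.

**Proposition 1.** *Let Assumption 1 hold, in either setting of Section 2.1. If $\epsilon$ is a margin, there is a strict barrier function $B\in\mathcal S(X)$ with $m_B\ge c\,\epsilon$ on $\partial K$, where $c>0$ depends only on $X$ and $A$.*

*Proof.* An equivalent norm changes margins and rates by at most constant factors, so we may assume that the system is normalized. Write $R:=R_\epsilon$ and $d(x):=|x|_R$.

*Step 1: the distance decreases near $R$.* Fix $x_0\in\operatorname{cl}(R)$ and let $\kappa:=\epsilon(x_0)/2$. Choose $r>0$ such that $U(x_0,6r)$ misses $X_u$ and, for all $x,y$ in this ball,
$$\epsilon(x)\le4\kappa,\qquad F(x)+\kappa\mathbb B\subset F(y)+\epsilon(y)\mathbb B. \tag{8}$$
In particular, $F$ is bounded on the ball. We claim that
$$Dd(x;\eta)\le-\kappa\qquad\forall x\in U(x_0,3r)\setminus\operatorname{cl}(R),\ \eta\in F(x). \tag{9}$$

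For small $h>0$, we have $\kappa h\le d(x)$, and there is $q\in R$ with $\ell:=|x-q|\le d(x)+h^2<3r$. The map
$$\phi(t):=S_\eta(t)x-\Big(1-\frac{\kappa t}{\ell}\Big)S(t)(x-q),\qquad t\in[0,h],$$
is the trajectory from $q$ with input $\eta+\kappa S(t)(x-q)/\ell$. It satisfies $|\phi(t)-S_\eta(t)x|\le\ell-\kappa t$, so it stays in $U(x_0,6r)$ when $h$ is small. By (8), it solves $\Sigma_\epsilon$, and hence $\phi(h)\in R$. Therefore $d(S_\eta(h)x)\le d(x)+h^2-\kappa h$, which proves (9).

*Step 2: a Lipschitz barrier function.* For each $x_0$ as above, pick $z\in D(A)\cap U(x_0,r)$. Countably many balls $U(z_j,r_j)$ cover $\operatorname{cl}(R)$. Choose $c_j\in(0,1]$ with $c_jr_j\le1/j$ and
$$c_j(|Az_j|+|\eta|)\le\kappa_j/2\qquad\forall\eta\in F(U(z_j,2r_j)).$$
Define
$$\rho(x):=\sup_jc_j(2r_j-|x-z_j|)^+,\qquad V:=d-\rho,\qquad\Omega:=\{d>0,\ \rho>0\}.$$
The function $\rho$ is $1$-Lipschitz, positive on $\operatorname{cl}(R)$, and zero on $X_u$. Thus $V$ is $2$-Lipschitz, negative on $X_o$, and positive on $X_u$.

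At $x\in\Omega$, the supremum is attained at an index $j$ with $x\in U(z_j,2r_j)$. We have $-\rho\le c_j(|\cdot-z_j|-2r_j)$ everywhere, with equality at $x$. Hence (1), (8) and (9) give
$$DV(x;\eta)\le-\kappa_j+\kappa_j/2\le-\epsilon(x)/8\qquad\forall\eta\in F(x).$$
Theorem 2, with $\delta:=\min\{\rho/2,\epsilon/16\}$, yields $W\in\mathcal S(\Omega)$ such that
$$|W-V|<\rho/2,\qquad|\nabla W|\le2C_1,\qquad\langle\nabla W(x),Ax+\eta\rangle\le-\epsilon(x)/16, \tag{10}$$
the last inequality holding for $x\in\Omega\cap D(A)$ and $\eta\in F(x)$.

*Step 3: extension to $X$.* Let $Z:=\{\rho/2\le d\le2\rho\}$ and $Z_0:=\{\rho/2<d<2\rho\}$. Since $d$ and $\rho$ have no common zero,
$$\emptyset\neq\{V=0\}\subset Z_0\subset Z\subset\Omega .$$
There is $\chi\in\mathcal S(X)$ with values in $[0,1]$, equal to $1$ on $Z$, and with support in $\Omega$. To obtain it, apply Theorem 2 with $A=0$ and $F\equiv\{0\}$ to approximate $|x|_{X\setminus\Omega}/(|x|_{X\setminus\Omega}+|x|_Z)$ within $1/4$. Then compose with a smooth nondecreasing function equal to $0$ below $1/3$ and to $1$ above $2/3$.

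Set $B:=\chi W+(1-\chi)\operatorname{sign}V$, which belongs to $\mathcal S(X)$. Outside $Z_0$, we have $V\ne0$ and $|V|\ge\rho/2$, so $B$ has the sign of $V$ by (10). Hence $B<0$ on $X_o$, $B>0$ on $X_u$, and $\partial K\subset Z_0$. On the open set $Z_0$, we have $B=W$. Thus (10) gives (4) and $m_B\ge\epsilon/(32C_1)$. ∎

In the weak setting, the constant $c$ can be brought arbitrarily close to one.

**Theorem 3.** *Let $A$ be any generator on a separable Banach space, let Assumption 1 hold, and let $X_u$ be closed. With the notions of Definition 2 and barrier functions of class $C^1_w$, the following hold.*

1. *$\Sigma$ is robustly safe if and only if it has a strict barrier function.*
2. *For every margin $\epsilon$ and every $\lambda\in(0,1)$, some strict barrier function satisfies $m_B\ge\lambda\epsilon$ on $\partial K$.*
3. *$\Sigma$ is uniformly robustly safe if and only if some strict barrier function satisfies $\inf_{\partial K}m_B>0$. In that case,*
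$$\sup\{\epsilon>0:\epsilon\text{ is a constant margin}\}=\sup_B\ \inf_{\partial K}m_B,$$
*where $B$ ranges over the strict barrier functions.*

*Proof.* Item 1 follows from Theorem 1 and Proposition 1.

For item 2, the map $\tilde F(x):=F(x)+\lambda\epsilon(x)\mathbb B$ satisfies Assumption 1 and has the margin $(1-\lambda)\epsilon$. By item 1, it has a strict barrier function $B$. Condition (4) for $\tilde F$ reads
$$\limsup_{D(A)\ni y\to x}\ \sup_{\eta\in F(y)}\big[\langle\nabla B(y),Ay+\eta\rangle+\lambda\epsilon(y)|\nabla B(y)|\big]<0 .$$
Hence $B$ is strict for $F$, and $m_B\ge\lambda\epsilon$.

Item 3 follows from item 2 and Theorem 1. ∎

The next result determines when Fréchet differentiability can be achieved.

**Theorem 4.** *Let $A$ be a generator on a separable Banach space $X\neq\{0\}$. The following conditions are equivalent.*

- **C41.** *$X^*$ is separable and $D(A^*)$ is norm dense in $X^*$.*
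- **C42.** *There is $c>0$ with the following property. For every $F$ satisfying Assumption 1 with compact images, every pair $(X_o,X_u)$ with $X_u$ closed, and every margin $\epsilon$, there is a strict barrier function of class $C^1$ with $m_B\ge c\,\epsilon$ on $\partial K$.*
- **C43.** *For some $\omega$ such that $e^{-\omega t}S(t)$ is exponentially stable, the system $\dot x=Ax-\omega x$ has a strict barrier function of class $C^1$ for $X_o=\{0\}$ and $X_u=\{|x|\ge1\}$.*

*In particular, on a separable reflexive space and for $F$ with compact images, both equivalences in Theorem 3 hold with barrier functions of class $C^1$.*

*Proof.* C41 implies C42 by Proposition 1. The system in C43 has a constant margin, because exponential stability bounds $R_\epsilon$ by a constant multiple of $\epsilon$. Thus C42 implies C43.

Assume C43, with barrier function $B$. Replacing $A$ by $A-\omega I$, we may assume that $\omega=0$ and $M:=\sup_t|S(t)|<\infty$. Let $O\supset\partial K$ be the open set of all $x\in X$ at which the limit in (4) is negative. Each $x\in O$ admits $r,\tau,\alpha>0$ such that
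$$B(S(t)y)\le B(y)-\alpha t\qquad\text{for }|y-x|<r,\ 0\le t\le\tau. \tag{11}$$
This follows by differentiation for $y\in D(A)$, and by density for the other $y$.

*Step 1: $\nabla B(O)\subset\operatorname{cl}D(A^*)$.* Let $x\in O$, $p:=\nabla B(x)$ and $\theta>0$. By Fréchet differentiability, there is $s\in(0,r)$ such that
$$|B(x+v)-B(x)-\langle p,v\rangle|\le\theta|v|\qquad\text{for }|v|\le(M+1)s.$$
Let $t\le\tau$ be so small that $|S(t)x-x|\le s$. Applying (11) to $y=x+v$, with $|v|=s$, gives
$$\langle p,S(t)v-v\rangle\le\theta(M+2)s+|p|\,|S(t)x-x| .$$
Taking the supremum over $v$, we get $\limsup_{t\downarrow0}|S(t)^*p-p|\le\theta(M+2)$. Since $\theta$ is arbitrary, $p\in\operatorname{cl}D(A^*)$.

*Step 2: $\nabla B(O)$ spans a dense subspace of $X^*$.* Let $p\in X^*$ and $0<\theta<|p|$. The set $K$ is nonempty, closed and bounded. By T3, there is $x_0\in K$ such that
$$\langle p,x-x_0\rangle\le\theta|x-x_0|\qquad\forall x\in K.$$
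Since $\theta<|p|$, we have $x_0\in\partial K$. By (11), $x_0$ lies in the closure of $\{B<0\}$. For $\mu>0$, let
$$\Phi_\mu(x):=2\theta|x-x_0|-\langle p,x-x_0\rangle-\frac{\mu}{B(x)}\quad\text{if }B(x)<0,$$
and $\Phi_\mu(x):=+\infty$ otherwise. This function is lower semicontinuous and bounded below by $\theta|x-x_0|$. Its infimum tends to zero as $\mu\downarrow0$.

The points $x_\mu$ given by T3 therefore converge to $x_0$, and belong to $O$ for small $\mu$. The inequality in T3 implies
$$\Big|\,p-\frac{\mu}{B(x_\mu)^2}\nabla B(x_\mu)\Big|\le3\theta ,$$
which proves the claim.

By the two steps, $D(A^*)$ is dense. Moreover, $\nabla B(O)$ is a continuous image of a separable set, so $X^*$ is separable. This proves C41. ∎

**Remark 2.** The necessity of a separable dual is a form of the classical obstruction to $C^1$ bump functions [20]. It rules out C42 on $L^1(0,1)$ and $C([0,1])$, where Theorem 3 still applies. The density of $D(A^*)$ is a separate, dynamical obstruction, as Example 3 shows.

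## 6. Examples

**Example 1 (continued).** The space $H^1(0,1)$ is a separable Hilbert space, and $F(u):=f(u)+[-1,1]b$ is continuous with compact images. By Theorems 1 and 4, robust safety from any initial set is equivalent to the existence of a strict barrier functional of class $C^1$.

**Example 2 (continued).** Let $V(x):=\sup_{t\ge0}e^t(|S(t)x|-\tfrac14)^+$. Near each point, the supremum can be restricted to a bounded time interval, so $V$ is locally Lipschitz. Also $V(S(t)x)\le e^{-t}V(x)$, which gives $DV(x;0)\le-V(x)$.

Let $W\in C^1(X)$ be given by Theorem 2 with $a=-V$ and $\delta=1/8$, and put $B:=W-1/2$. Then $B(0)<0$, and $B>0$ on $X_u$ because $V\ge3/4$ there. On $\partial K$ we have $V>3/8$, so (4) holds. The system is therefore robustly safe.

Suppose that a constant $\epsilon$ were a margin. For $|x|=1$, the map $t\mapsto\epsilon tS(t)x$ solves $\Sigma_\epsilon$ from the origin. Hence $|S(t)|\le1/(\epsilon t)$, which forces exponential stability. So the system is not uniformly robustly safe. In infinite dimensions, condition (4) thus characterizes the state-dependent notion of [1], and not the uniform one, even for a bounded safe region.

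**Example 3 (continued).** Take $F(x)=\{-x\}$, and describe the semigroup as follows. Let $\tau_j$, $j\ge1$, be independent exponential random variables of rates $j^2$, and set
$$N_k(t):=\min\{n\in\{0,\dots,k\}:\tau_{n+1}+\dots+\tau_k\le t\},\qquad(S(t)x)_k:=\mathbb E\,x_{N_k(t)} .$$
This is the contraction semigroup of a pure death process. Since $\sum_j\tau_j<\infty$ almost surely, $N_k(t)$ increases to a finite limit $N_\infty(t)$ as $k\to\infty$, for each $t>0$. Thus $S(t)$ preserves convergent sequences. It is strongly continuous because, for every $n$,
$$|S(t)x-x|\le2n^2t|x|+\sup_{j,k\ge n}|x_j-x_k| .$$

For the functional $\langle p,x\rangle:=\lim_kx_k$, we have $\langle S(t)^*p,x\rangle=\mathbb E\,x_{N_\infty(t)}$. Testing on sequences equal to $-1$ up to a large index and to $1$ afterwards gives $|S(t)^*p-p|=2$ for every $t>0$. Hence C41 fails, and so does C43. The system is uniformly robustly safe and has a strict barrier function of class $C^1_w$, but none of class $C^1$.

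## 7. Conclusion

For semilinear inclusions with Hausdorff continuous $F$ on separable Banach spaces, perturbation-free barrier conditions characterize both robust-safety notions of Definition 2. For maps with compact images, condition (H) is exactly what is needed for the certificates to be of class $C^1$ in all cases. We have not determined whether, under (H), barrier functions of class $C^1$ also handle noncompact images or recover margins without the factor $c$. Nonlinear generators and perturbations acting through the boundary are not covered.

## Appendix

The first lemma adapts the Kadec–Klee renorming [16, Chapter II] to the semigroup.

**Lemma A.1 (Normalization).** *There are $\omega\in\mathbb R$ and an equivalent norm in which $e^{-\omega t}S(t)$ is contractive. Under (H), this norm can be chosen $C^1$ away from the origin.*

*Proof.* For large $\omega$, the norm $\sup_{t\ge0}|e^{-\omega t}S(t)x|$ proves the first claim. We may therefore assume that $S$ is contractive.

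Under (H), choose sequences $(x_j)\subset D(A)$ dense in $X$ and $(q_j)\subset D(A^*)\setminus\{0\}$ dense in $X^*$. Enumerate the seminorms $p\mapsto|\langle p,x_j\rangle|$ and $p\mapsto|p|_{\mathbb Rq_j}$ as $\nu_1,\nu_2,\dots$. Each is weak-star lower semicontinuous, and there are $k_i>0$ such that
$$\nu_i(p)\le k_i|p|,\qquad\nu_i(S(t)^*p)\le\nu_i(p)+k_it|p| .$$
For the first type, use $|S(t)x_j-x_j|\le t|Ax_j|$. For the second, use $|S(t)^*q_j-q_j|\le t|A^*q_j|$ and the fact that a point of $\mathbb Rq_j$ nearest to $p$ has norm at most $2|p|$.

Define
$$\|p\|^2:=|p|^2+\sum_{i\ge1}\big(2^{-i}\nu_i(p)/k_i\big)^2 .$$
This norm is equivalent and weak-star lower semicontinuous, so it is dual to an equivalent norm on $X$. Minkowski's inequality gives $\|S(t)^*p\|\le\|p\|+t|p|\le e^t\|p\|$. Thus $e^{-t}S(t)$ is contractive in the new norm.

Suppose that $2\|p_n\|^2+2\|p\|^2-\|p_n+p\|^2\to0$. By convexity, the same holds for each term in the definition of $\|\cdot\|^2$. Hence $|p_n|\to|p|$, $\langle p_n-p,x_j\rangle\to0$, and $|p_n|_{\mathbb Rq_j}\to|p|_{\mathbb Rq_j}$ for every $j$. The first two facts give weak-star convergence to $p$. Since $|p|_{\mathbb Rq_j}$ can be arbitrarily small, the first and third show that $\{p_n\}$ is totally bounded. Thus $p_n\to p$ in norm, and T2 applies. ∎

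The next lemma is a version of the familiar regularized minimum.

**Lemma A.2 (Smooth minimum).** *Let $\Omega$ and $O_n\subset\Omega$ be open, $w_n\in\mathcal S(O_n)$ and $\gamma_n>0$. Suppose that each point of $\Omega$ has a neighborhood $N$ and a nonempty finite index set $I$ such that $N\subset\bigcap_{i\in I}O_i$ and*
$$w_n\ge\min_{i\in I}w_i+\gamma_n\quad\text{on }N\cap O_n,\qquad\forall n\notin I.$$
*Then there is $w\in\mathcal S(\Omega)$ with the following properties at each $x$, where $n$ ranges over the indices with $x\in O_n$:*

- *$w(x)\le w_n(x)$ for all $n$, and $w(x)>w_n(x)-\gamma_n$ for some $n$;*
- *$\nabla w(x)$ is a finite convex combination of the $\nabla w_n(x)$.*

*Proof.* Take $\varphi\in C^\infty(\mathbb R)$ with $\varphi=0$ on $(-\infty,-1]$, $\varphi'>0$ on $(-1,\infty)$, and $\varphi(0)=1$. For $x\in N$, the equation
$$\sum_{i\in I}\varphi\Big(\frac{t-w_i(x)}{\gamma_i}\Big)=1$$
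has a unique solution $t=w(x)$, and $\min_I(w_i(x)-\gamma_i)<w(x)\le\min_Iw_i(x)$. By the implicit function theorem, $w(x)$ is a smooth function of $(w_i(x))_{i\in I}$, with nonnegative partial derivatives that sum to one.

The terms with $n\notin I$ and $x\in O_n$ vanish at $t=w(x)$. So $w(x)$ is also the unique solution when the sum runs over all $n$ with $x\in O_n$. The local definitions therefore agree. ∎

**Lemma A.3 (Smoothing on a ball).** *Let the system be normalized. There is $C\ge1$, depending only on the normed space, with the following property. Let $z\in D(A)$, $r>0$, and let $V:X\to\mathbb R$ be $L$-Lipschitz with $L>0$. Let $E\subset X$ be nonempty and bounded, and compact in the Fréchet setting. Suppose that*
$$DV(x;\eta)\le b\qquad\forall x\in U(z,4r),\ \eta\in E.$$
*Then, for each $\sigma>0$, there is $u\in\mathcal S(U(z,3r))$ such that $|u-V|\le\sigma$, $|\nabla u|\le CL$, and*
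$$\langle\nabla u(x),Ax+\eta\rangle\le b+\sigma\qquad\forall x\in U(z,3r)\cap D(A),\ \eta\in E.$$

*Proof in the weak setting.* We convolve along countably many directions, a device from [21]. Fix $0<s<\min\{r,\sigma/L\}$. Choose $(e_i)\subset D(A)$ with dense span and $\sum_i(|e_i|+|Ae_i|)\le s$. Let $\xi_i$ be independent random variables with a common smooth density supported in $[-1,1]$. Then $\zeta:=\sum_i\xi_ie_i$ belongs to $D(A)$, and $|\zeta|+|A\zeta|\le s$.

The function $u(x):=\mathbb E\,V(x+\zeta)$ is $L$-Lipschitz and within $\sigma$ of $V$. Differentiating the density shows that $u$ has a continuous partial derivative along each $e_i$. Hence its directional derivatives along the span of the $e_i$ exist, are linear in the direction, and are continuous in $x$. The Lipschitz bound extends these properties to all directions, so $u\in C^1_w$.

For $x\in U(z,3r)\cap D(A)$ and $\eta\in E$, the map $t\mapsto S_\eta(t)x+\zeta$ is a trajectory with input $\eta-A\zeta$. It stays in $U(z,4r)$ for small $t$, uniformly in $\zeta$. By (2) and (3), $u(S_\eta(t)x)\le u(x)+(b+Ls)t$. Differentiating at $t=0$ completes this case.

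*Proof in the Fréchet setting.* Let $C:=C_0+2$, with $C_0$ from T1, and fix $s>0$ with $(C+1)Ls\le\sigma/2$. Choose $\eta_1,\dots,\eta_m\in D(A)$ whose Hausdorff distance from $E$ is at most $s$. By (2), there is $b_0\ge0$ such that
$$DV(x;\eta_i)\le b+Ls,\qquad DV(x;0)\le b_0\qquad\text{on }U(z,4r). \tag{12}$$

*Step 1: penalized averages.* Let $\beta:=|Az|+\max_i(|\eta_i|+|A\eta_i|)$, and consider $h\in(0,1]$ with $mh\beta<r$. For $t\in[0,h]^m$, write $\bar t:=\sum_it_i$ and
$$T_tx:=S(\bar t)\Big(x+\sum_it_i\eta_i\Big).$$
By (1), both $T_t$ and $S(\bar t)$ map $U(z,3r)$ into $U(z,4r)$.

By T1, choose a $C_0L$-Lipschitz function $V_h\in C^1(X)$ with $|V_h-V|\le h^2$. Take a smooth $\psi:\mathbb R\to\mathbb R_{\ge0}$ that vanishes on $(-\infty,s]$ and satisfies $0\le\psi'\le1$ and $\psi(\tau)\ge\tau-2s$. With $\mathbb M_h$ denoting the mean over $t\in[0,h]^m$, define
$$\begin{aligned}
P_h(x)&:=L\,\mathbb M_h\,\psi(|x-S(\bar t)x|),\\
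g_h(x)&:=\mathbb M_h\,V_h(T_tx)+P_h(x),\\
\bar V_h(x)&:=\mathbb M_h\,V(S(\bar t)x),\qquad\bar V_0:=V.
\end{aligned}$$
For fixed $x$, the points $T_tx$ and $x-S(\bar t)x$ range over compact sets. The derivatives of the integrands in $g_h$ are therefore norm continuous at $x$, uniformly in $t$. Thus $P_h$ and $g_h$ are of class $C^1$, and $|\nabla g_h|\le CL$.

We claim that there is $k\ge1$, independent of $h$, such that on $U(z,3r)$,
$$|g_h-\bar V_h-P_h|\le kh,\qquad\bar V_h+P_h\ge V-2Ls, \tag{13}$$
$$\bar V_h\le\bar V_{h'}+kh\qquad\text{for }0\le h'\le h, \tag{14}$$
$$\langle\nabla g_h(x),Ax+\eta_i\rangle\le b+Ls+kh\qquad\text{for }x\in D(A). \tag{15}$$

The first bound in (13) follows from $|V_h-V|\le h^2$ and $|T_tx-S(\bar t)x|\le mh\beta$. The second follows from the Lipschitz property of $V$ and $\psi(\tau)\ge\tau-2s$. For (14), note that (3) and (12) give
$$V(S(\bar t)x)\le V\big(S(h'\bar t/h)x\big)+b_0mh,$$
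and take the mean.

To prove (15), compute for $x\in D(A)$
$$\partial_{t_i}T_tx=AT_tx+S(\bar t)\eta_i=S(\bar t)(Ax+\eta_i)+S(\bar t)\sum_jt_jA\eta_j .$$
By the first equality, $t_i\mapsto T_tx$ is a trajectory whose input is within $mh\beta$ of $\eta_i$. By (2), (3) and (12), the increment of $V_h(T_tx)$ as $t_i$ runs from $0$ to $h$ is at most
$$(b+Ls+Lmh\beta)h+2h^2 .$$
By the second equality, the derivative of $x\mapsto V_h(T_tx)$ in the direction $Ax+\eta_i$ differs from $\partial_{t_i}[V_h(T_tx)]$ by at most $C_0Lmh\beta$. Its mean is therefore at most $b+Ls+2h+(C_0+1)Lmh\beta$.

It remains to bound the penalty. Since the operators $S(\tau)$ commute and are contractive, $P_h(S(\tau)x)\le P_h(x)$. Hence $\langle\nabla P_h(x),Ax\rangle\le0$. Also $\langle\nabla P_h(x),\eta_i\rangle\le Lmh\beta$, because $|\eta_i-S(\bar t)\eta_i|\le mh\beta$. This proves (15).

*Step 2: a minimum over time scales.* A single $g_h$ need not approximate $V$ uniformly, because $S(t)$ need not converge to $I$ in operator norm. We therefore let the scale depend on the point. Choose an admissible $h_0$ with $10kh_0\le\sigma/2$, and set
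$$h_n:=2^{-n}h_0,\qquad w_n:=g_{h_n}-8kh_n,\qquad n\ge0 .$$
Since $|y-S(\tau)y|\le|x-S(\tau)x|+2|y-x|$, each point $x$ has a neighborhood on which $P_{h_l}=0$ for some $l$. On this neighborhood, (13) and (14) give, for $n>l$,
$$g_{h_l}\le\bar V_{h_l}+kh_l\le\bar V_{h_n}+2kh_l\le g_{h_n}+3kh_l .$$
Consequently,
$$w_n-w_l\ge8k(h_l-h_n)-3kh_l\ge kh_l\ge h_n .$$
Taking $h'=0$ in (14) also gives $w_l\le V$ there.

Lemma A.2 thus applies on $U(z,3r)$, with $\gamma_n=h_n$ and $I=\{l\}$. The resulting function $u$ is of class $C^1$, and (13) gives
$$V-2Ls-10kh_0\le u\le V .$$
Hence $|u-V|\le\sigma$. By convex combination, $|\nabla u|\le CL$ and $\langle\nabla u(x),Ax+\eta_i\rangle\le b+Ls+kh_0$. Every $\eta\in E$ is within $s$ of some $\eta_i$, so
$$\langle\nabla u(x),Ax+\eta\rangle\le b+(C+1)Ls+kh_0\le b+\sigma .\qquad∎$$

**Lemma A.4 (Groups).** *Suppose that $S$ extends to a strongly continuous group, $\operatorname{cl}(X_o)\cap X_u=\emptyset$, and $R_\epsilon\cap X_u=\emptyset$ for a continuous $\epsilon>0$. Then $\lambda\epsilon$ is a margin for every $\lambda\in(0,1)$.*

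*Proof.* Otherwise, there are solutions $\phi_n$ to $\Sigma_{\lambda\epsilon}$ starting in $X_o$ with $\phi_n(T_n)\to x\in X_u$. Let $\theta:=(1-\lambda)\epsilon(x)/2$. Choose a ball $U(x,2r)$ that misses $X_o$ and on which
$$F(y)+(\lambda\epsilon(y)+\theta)\mathbb B\subset F(y')+\epsilon(y')\mathbb B\qquad\forall y,y'.$$
The inputs are uniformly bounded while the solutions are in this ball. Solving the formula in Definition 1 backwards from $T_n$, we find $\tau>0$ such that, for large $n$, the solution $\phi_n$ stays in $U(x,r)$ on $[(T_n-\tau)^+,T_n]$. Since $\phi_n(0)\in X_o$, this forces $T_n>\tau$.

On $[T_n-\tau,T_n]$, add to $\phi_n(t)$ the term
$$\frac{t-T_n+\tau}{\tau}\,S(t-T_n)\big(x-\phi_n(T_n)\big).$$
This changes the input by $S(t-T_n)(x-\phi_n(T_n))/\tau$. For large $n$, the change of state is smaller than $r$ and the change of input is smaller than $\theta$. We obtain a solution to $\Sigma_\epsilon$ from $X_o$ to $x$, a contradiction. ∎
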